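\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\fam}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
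\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Number of Extreme Good Random Matrices over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{94B05, 15B52, 52B05, 05B30, 05D40}
\keywords{Good random matrix, MRD code, design in the bilinear forms scheme,
vertex of a polytope, random linear program, container}

\begin{document}

\begin{abstract}
A random $m$-by-$n$ matrix over $\F$ is $k$-good if its restriction to every
$k$-dimensional subspace is uniformly distributed. The $k$-good distributions
form a polytope. Yang and Honold identified its vertices of smallest support
with the maximum-rank-distance (MRD) codes and asked about the other vertices.
In this paper the vertices are counted. Let $1\le k<m\le n$, and let $R$ be the
number of matrices of rank at most $k$. It is shown that, as
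$(m-k)\log q/\log(2k)\to\infty$, the polytope has $q^{(1+o(1))(m-k)(n-k)R}$
vertices, and almost all of them have support size $(1-o(1))R$. Both quantities
match the upper bounds given by the number of defining equations. The hypothesis
allows square matrices, any fixed ratio $k/m<1$ with $m\to\infty$, and any fixed
$k<m\le n$ with $q\to\infty$. The proof gives every matrix a random cost and
shows that a cheap vertex of smaller support would have an improbably short
description.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be the field with $q$ elements. Random coding arguments for linear
codes usually start from a uniformly distributed generator matrix, although many
of them look at only a few codewords at a time. Yang and Honold \cite{YH}
isolated the property that such arguments need.

\begin{definition}[\cite{YH}]
A random $m\times n$ matrix $\tilde{\mathbf A}$ over $\F$ is \emph{$k$-good} if
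$\mathbf M\tilde{\mathbf A}$ is uniform on $\F^{k\times n}$ whenever
$\mathbf M\in\F^{k\times m}$ has rank $k$. We write $\G_k(m,n,\F)$ for the set
of distributions of $k$-good random matrices.
\end{definition}

Transposition preserves $k$-goodness, and for $k=\min\{m,n\}$ only the uniform
distribution is $k$-good \cite{YH}. We therefore assume $1\le k<m\le n$
throughout.

The set $\G_k(m,n,\F)$ is a convex polytope. Its vertices are the $k$-good
distributions whose support is minimal with respect to inclusion, and every
$k$-good random matrix is a mixture of them. The main theorem of \cite{YH}
describes the vertices whose support has the least possible size $q^{kn}$. They
are the uniform distributions on $(m,n,k)$ MRD codes, that is, on sets of
$q^{kn}$ matrices with pairwise rank distance at least $m-k+1$
\cite{Delsarte,Gabidulin}. An example with binary $2\times3$ matrices shows that
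other vertices exist, and the first open problem of \cite{YH} asks for the
structure of the polytope, beginning with its vertices. How many vertices are
there, and does a typical one resemble an MRD code?

In this paper we answer these questions whenever $q^{m-k}$ is large compared
with $k$. Let $v_k(m,n,q)$ be the number of vertices, and put
\[
R=|\{\B\in\F^{m\times n}:\rank\B\le k\}|,\qquad D=q^{(m-k)(n-k)}.
\]
The polytope is defined by $R$ equations in $q^{mn}$ nonnegative variables, and
$q^{mn}/R$ equals $D$ up to a factor $4$. Hence the support of a vertex has at
most $R$ elements, and there are at most $(4eD)^R$ vertices. Our main result is
that both bounds are asymptotically attained.

\begin{theorem}\label{th:main}
For every $\eps>0$ there is a constant $C$ with the following property. If $q$
is a prime power, $1\le k<m\le n$, and
\begin{equation}\label{eq:hyp}
q^{m-k}\ge(2k)^C,
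\end{equation}
then
\[
D^{(1-\eps)R}\le v_k(m,n,q)\le D^{(1+\eps)R}.
\]
Moreover, all but a fraction $e^{-R}$ of the vertices have support size at least
$(1-\eps)R$.
\end{theorem}

Thus, on the logarithmic scale, there are as many minimal supports of $k$-good
random matrices as there are arbitrary sets of $R$ matrices. A typical minimal
support exceeds an MRD code in size by a factor of order $q^{k(m-k)}$.
Condition~\eqref{eq:hyp} does not involve $n$. It holds over every field when
$m$ is large and $k\le m-(\log m)^2$, and it holds for any fixed $k<m$ when $q$
is large.

As far as we know, the only earlier lower bounds on $v_k(m,n,q)$ come from
counting MRD codes. Shi, Krotov and \"Ozbudak \cite{SKO} obtained doubly
exponentially many of these by a switching method that needs $n\ge2m$. Under
\eqref{eq:hyp} the number of all MRD codes is only $v_k(m,n,q)^{o(1)}$; see
Corollary~\ref{co:mrd}.

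The closest work on related polytopes concerns higher-dimensional analogues of
the Birkhoff polytope \cite{LL,LLT,PT}. For tristochastic arrays of order $n$,
Linial and Luria \cite{LL} observed that counting equations gives at most
$n^{3n^2}$ vertices, and Linial, Luria and Trakhtman \cite{LLT} constructed
$n^{(2-o(1))n^2}$ half-integral ones. An upper bound of this kind need not be
tight. The Birkhoff polytope itself is defined by $2n-1$ equations, yet all its
vertices have support size $n$.

We do not construct vertices explicitly. Instead we minimize a random linear
cost, as was done experimentally in \cite{LL}. A theorem of Dyer, Frieze and
McDiarmid \cite{DFM} shows that the optimal vertex is cheap. The main task is to
prove that a cheap vertex cannot be very degenerate. If it were, a random sample
from its support would confine many further elements of the support to a small
set of matrices. Sets with such a short description are too rare to be cheap.
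This argument combines sampling in the manner of Maurey \cite{Pisier} with the
idea of containers \cite{BMS,KW,ST}.

The rest of the paper is arranged as follows. Section~\ref{sec:polytope}
describes the polytope by characters. Section~\ref{sec:cost} states a theorem on
the vertex of minimum cost and derives Theorem~\ref{th:main} from it. That
theorem is proved in Sections~\ref{sec:large} and~\ref{sec:support}, and
Section~\ref{sec:conclusion} lists what remains open.

Matrices are written in boldface and sets of matrices in script letters. We put
$N=q^{mn}$ and $r=\gb mk$. The uniform distribution on $\F^{m\times n}$ is
$\mu$, and $E_\mu$, $\Var_\mu$ denote mean and variance with respect to it. For
a subspace $T\le\F^m$, the restriction of $\mathbf u\mapsto\mathbf u\X$ to $T$
is $\X|_T$. The column space $\col\B$ is regarded as a subspace of $\F^m$. Since
$\prod_{i\ge1}(1-q^{-i})>1/4$, we have $q^{b(a-b)}\le\gb ab\le4q^{b(a-b)}$ and
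\begin{equation}\label{eq:sizes}
rq^{kn}/4\le R\le rq^{kn},\qquad D/4\le N/R\le4D.
\end{equation}

\section{The Polytope of $k$-Good Random Matrices}\label{sec:polytope}

Fix a nontrivial additive character $\psi$ of $\F$. For a distribution $f$ on
$\F^{m\times n}$ put
\[
\chi_\B(\X)=\psi\bigl(\tr(\B^T\X)\bigr),\qquad
\hat f(\B)=\sum_\Y f(\Y)\overline{\chi_\B(\Y)}.
\]
The characters $\chi_\B$ with $\col\B\le T$ are exactly those that depend only
on $\X|_T$. Fourier inversion therefore gives
\begin{equation}\label{eq:FT}
F_T(\Z):=q^{n\dim T}f\{\Y:\Y|_T=\Z|_T\}
=\sum_{\col\B\le T}\hat f(\B)\chi_\B(\Z).
\end{equation}
By definition $f$ is $k$-good if and only if $F_U=1$ for all $k$-dimensional
$U$. This happens if and only if $\hat f$ vanishes on
\[
\Lambda=\{\B:1\le\rank\B\le k\},
\]
which is Delsarte's description of designs in the bilinear forms scheme
\cite{Delsarte}.

Let $d=|\Lambda|=R-1$ and $a_\X=d^{-1/2}(\chi_\B(\X))_{\B\in\Lambda}$. These are
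unit vectors in the $d$-dimensional real Euclidean space
$H=\{v\in\mathbb C^\Lambda:v_{-\B}=\overline{v_\B}\}$. The polytope consists of
the nonnegative solutions of the $R$ real equations
\begin{equation}\label{eq:system}
\sum_\X f(\X)=1,\qquad\sum_\X f(\X)a_\X=0.
\end{equation}
A solution is a vertex if and only if the vectors $(1,a_\X)$, $\X\in\supp f$,
are linearly independent. So a vertex is determined by its support, this support
has at most $R$ elements, and for $R\le N$ we get
\begin{equation}\label{eq:upper}
v_k(m,n,q)\le\sum_{s\le R}\binom Ns\le(eN/R)^R\le(4eD)^R.
\end{equation}

We shall need to know that quadratic forms are nearly constant on the vectors
$a_\Z$. Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{le:quadratic}
Let $\eta=21q^{k-m}$. For every symmetric operator $A$ on $H$, the function
$\Z\mapsto\langle Aa_\Z,a_\Z\rangle$ has mean $(\tr A)/d$ and variance at most
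$\eta\|A\|_{\mathrm{HS}}^2/d$.
\end{lemma}

\begin{proof}
We first show that for $\C\ne\mathbf0$ at most $\eta d$ matrices $\B\in\Lambda$
satisfy $\rank(\B+\C)\le k$. Their number depends only on $\rho=\rank\C$. We may
thus take $\C$ at random, with its first $\rho$ columns a uniformly chosen
linearly independent tuple and its other columns zero.

Let $\B$ be uniform among the matrices of rank exactly $k$. Its row space
contains the first unit vector with probability at most $q^{k-n}$. Otherwise the
last $n-\rho$ columns of $\B$ have rank $k-i$ with $0\le i<\rho$. Modulo the
span of these columns, the first $\rho$ columns of $\B+\C$ form an
$(m-k+i)\times\rho$ matrix, which must have rank at most $i$. For a uniform
matrix this has probability at most $4q^{-(m-k)(\rho-i)}\le4q^{k-m}$.
Conditioning the first $\rho$ columns of $\C$ to be independent multiplies the
bound by at most $4$. So the matrices of rank $k$ contribute at most
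$17q^{k-m}d$. The number of matrices of smaller rank is at most
$4q^{(k-1)(m+n-k+1)}\le4q^{k-m}d$, and the claim follows.

Now extend $A$ to $\mathbb C^\Lambda$. Then
\[
\langle Aa_\Z,a_\Z\rangle
=\frac1d\sum_\C\chi_\C(\Z)\sum_{\B'-\B=\C}A_{\B,\B'}.
\]
The term $\C=\mathbf0$ gives the mean. Each other inner sum has at most $\eta d$
terms, so Parseval's identity and the Cauchy--Schwarz inequality give the bound
on the variance.
\end{proof}

\section{Vertices of Minimum Cost}\label{sec:cost}

From now on $\eps\in(0,1/2]$ is fixed, and all statements are made under
\eqref{eq:hyp} with $C$ sufficiently large. Constants implied by $O(\cdot)$
depend at most on $\eps$. We write $o(1)$ for a quantity that tends to zero as
$C\to\infty$, uniformly in $q,k,m,n$, when all other constants are fixed. In
particular $\eta$, $1/D$ and $1/R$ are $o(1)$. Since $\log_2r\le2+k\log_2D$ and
$k\le D^{1/C}$, we also have
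\begin{equation}\label{eq:logr}
\log_2r\le D^{o(1)}.
\end{equation}

Give the matrices independent \emph{costs} $c(\X)$, each uniform on the interval
$[1,1+N/R]$. The cost of a distribution $f$ is $\sum_\X f(\X)c(\X)$. Almost
surely a unique point of $\G_k(m,n,\F)$ has minimum cost, and this point is a
vertex. A $k$-good distribution is called \emph{cheap} if its cost is at most
$c_0=1+4/\eps$.

\begin{theorem}\label{th:cost}
There is $\beta=\beta(\eps)>0$ such that, under \eqref{eq:hyp} with $C$ large
enough in terms of $\eps$, the following holds with probability at least
$1-\eps$. The vertex $f$ of minimum cost is cheap, and $f(\X)\ge\beta/R$ for at
least $(1-\eps)R$ matrices $\X$.
\end{theorem}

Two lemmas about the costs will be used.

\begin{lemma}\label{le:cheap}
The vertex of minimum cost is cheap with probability at least $1-\eps/4$.
\end{lemma}

\begin{proof}
Dyer, Frieze and McDiarmid \cite{DFM} proved the following. Suppose that
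$\sum_j\xi_jx_j$ is minimized subject to $x\ge0$ and $R$ fixed linear equations,
where the $\xi_j$ are independent and uniform on $[0,1]$. Then the expected
optimum is at most $R\max_j\hat x_j$ for every fixed feasible solution $\hat x$.
Apply this to \eqref{eq:system} with $\hat x=\mu$ and $c=1+(N/R)\xi$. The
minimum cost exceeds $1$ by at most $1$ in expectation, and Markov's inequality
finishes the proof.
\end{proof}

As in the theory of expectation thresholds \cite{KK}, we define the
\emph{weight} of a family $\fam$ of sets of matrices by
\[
W(\fam)=\sum_{\cS\in\fam}(R/N)^{|\cS|}.
\]
The following estimates are immediate from $\binom Ns\le N^s/s!$.
\begin{enumerate}
\item[(W1)] The family of all sets has weight at most $e^R$.
\item[(W2)] For $0<s\le R$, the sets of size at most $s$ have total weight at
most $(eR/s)^s$.
\item[(W3)] The $s$-element subsets of a set $\cC$ have total weight at most
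$\mu(\cC)^s(eR/s)^s$.
\end{enumerate}

\begin{lemma}\label{le:weight}
Let $\fam$ be a family that does not depend on the costs, and let $A>0$. The
probability that some $\cS\in\fam$ satisfies $\prod_{\X\in\cS}c(\X)\le A$ is at
most $A^2W(\fam)$.
\end{lemma}

\begin{proof}
We have $E[c(\X)^{-2}]\le(R/N)\int_1^\infty x^{-2}\,dx=R/N$. Apply Markov's
inequality to $\prod_{\X\in\cS}c(\X)^{-2}$ and sum over $\cS$.
\end{proof}

We can now deduce the main result.

\begin{proof}[Proof of Theorem~\ref{th:main}, assuming Theorem~\ref{th:cost}]
The upper bound follows from \eqref{eq:upper}. For a vertex $f$ let
$\cS_f=\{\X:f(\X)\ge\beta/R\}$, and let $\fam$ consist of those sets $\cS_f$
that have at least $(1-\eps)R$ elements. If $f$ is cheap, then
$\sum_{\X\in\cS_f}c(\X)\le c_0R/\beta$, so the product of these costs is at most
$e^{c_0R/\beta}$. Theorem~\ref{th:cost} and Lemma~\ref{le:weight} give
\[
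\tfrac12\le e^{2c_0R/\beta}W(\fam)
\le e^{2c_0R/\beta}\,v_k(m,n,q)\,(4/D)^{(1-\eps)R}.
\]
Hence $v_k(m,n,q)\ge D^{(1-2\eps)R}$ once $D$ is large. Using this with $\eps/4$
in place of $\eps$, we obtain $v_k(m,n,q)\ge D^{(1-\eps/2)R}$.

By (W1), at most $e^R(4D)^{(1-\eps)R}$ sets have fewer than $(1-\eps)R$
elements. For large $D$ this is at most $e^{-R}v_k(m,n,q)$.
\end{proof}

\begin{corollary}\label{co:mrd}
If \eqref{eq:hyp} holds with a sufficiently large absolute constant $C$, then
the number of $(m,n,k)$ MRD codes, linear or not, is at most
$v_k(m,n,q)^{5(k+1)/r}$.
\end{corollary}

\begin{proof}
In an MRD code the last $m-k$ rows are a function of the first $k$ rows. So the
logarithm to base $q$ of the number of codes is at most $(m-k)nq^{kn}$. By
Theorem~\ref{th:main} with $\eps=1/5$ and \eqref{eq:sizes}, we have
$\log_qv_k(m,n,q)\ge(m-k)(n-k)rq^{kn}/5$. Finally, $n/(n-k)\le k+1$.
\end{proof}

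\begin{example}
For binary $n\times n$ matrices and $k=1$ we have $R=(2^n-1)^2+1$. As
$n\to\infty$ there are $2^{(1+o(1))n^24^n}$ vertices, and almost all of them are
supported on $(1-o(1))4^n$ matrices. At most $2^{n^22^n}$ vertices are MRD
codes, and these have $2^n$ elements. For $2\times2$ matrices and $k=1$ we have
$R=q^3+q^2-q$, so there are $q^{(1+o(1))q^3}$ vertices as $q\to\infty$.
\end{example}

\section{Matrices of Large Probability}\label{sec:large}

A $k$-good distribution can give one matrix the probability $q^{-kn}$, which is
about $r/R$. In this section we show that a cheap distribution keeps much of its
mass on matrices of probability $O(1/R)$.

\begin{proposition}\label{pr:large}
There is an integer $j_0=j_0(\eps)$ such that, with probability at least
$1-\eps/4$, every cheap distribution $f$ satisfies
$f\{\X:f(\X)\ge2^{j_0}/R\}\le1/2$.
\end{proposition}

Let $G(\Y,\Z)$ be the number of $k$-dimensional subspaces $U$ with
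$\Y|_U=\Z|_U$, and put $g=rq^{-kn}$. For every $k$-good $f$ and every $\Z$,
\begin{equation}\label{eq:G}
\sum_\Y f(\Y)G(\Y,\Z)=g,\qquad G(\Z,\Z)=r.
\end{equation}
If $f(\Z)$ is large, then $\Z$ supplies a noticeable part of this sum by itself.
A sample from $f$ that misses $\Z$ will reveal $\Z$ through the resulting
deficit. The next lemma controls the deficits that occur by chance.

\begin{lemma}\label{le:tail}
Let $f$ be $k$-good and $V(\Z)=\sum_\Y f(\Y)G(\Y,\Z)^2$. For all $y>0$,
\[
\mu\{V>yg\}=O\bigl(y^{-2}+D^{-1/4}y^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
Put $h=m-k$ and $a=n-m$. The number $G(\Y,\Z)^2$ counts pairs $(U,U')$ such that
$\Y$ and $\Z$ agree on $U+U'$. Write $V=\sum_{j=0}^{\min\{k,h\}}V_j$, where
$V_j$ collects the pairs with $\dim(U+U')=k+j$. Counting such pairs gives
\[
\bar V_j:=E_\mu V_j=rq^{j^2}\gb kj\gb hj\,q^{-(k+j)n}\le16g\,q^{-j(a+j)}.
\]
For $j>h/2$ we have $j(a+j)\ge(m-k)(n-k)/4$. Hence the sum of these $V_j$ has
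mean $O(gD^{-1/4})$.

Now let $j\le h/2$. By symmetry, $V_j/\bar V_j$ is the average of the functions
$F_T$ in \eqref{eq:FT} over all $T$ of dimension $k+j$. Its Fourier coefficient
at a matrix $\B$ of rank $k+i$ is thus $\hat f(\B)\gb{k+j}{k+i}/\gb m{k+i}$, and
its coefficients on $\Lambda$ vanish. If $\dim T=k+i$, then $E_\mu F_T=1$, and
$F_T\le q^{in}$ because $f$ is $k$-good. Therefore
\[
\sum_{\rank\B=k+i}|\hat f(\B)|^2\le\sum_{\dim T=k+i}E_\mu F_T^2
\le\gb m{k+i}q^{in}.
\]
It follows that
\[
\Var_\mu(V_j/\bar V_j)\le16\sum_{i=1}^jq^{(k+i)(2j-h-i)+in}.
\]
The exponent equals $k(2j-h)+i(a+2j-i)$, which is at most $j(a+j)-(j-i)^2$. So
the variance is at most $32q^{j(a+j)}$, and $V_j$ has norm $O(gq^{-j^2/2})$ in
$L^2(\mu)$. The sum of the $V_j$ with $j\le h/2$ consequently has norm $O(g)$.
Apply Markov's inequality to the square of this sum and to the sum of the
remaining $V_j$.
\end{proof}

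We also use two facts about a sum $S$ of independent nonnegative random
variables $\xi_i$. If $E\xi_i\le g$ for all $i$, then Feige's inequality
\cite[Th.~1]{Feige} gives
\begin{equation}\label{eq:feige}
P\{S<ES+g\}\ge1/13.
\end{equation}
Next, $e^{-x}\le1-x+x^2/2$ for $x\ge0$, so the exponential moment method gives
\begin{equation}\label{eq:lowertail}
P\{S\le ES-u\}\le\exp\Bigl(-\frac{u^2}{2\sum_iE\xi_i^2}\Bigr)\qquad(u>0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:large}]
Let $j_0\ge4$, and suppose that a cheap $f$ violates the conclusion. Since
$\sum_{j\ge4}j^{-2}<1/2$, there is $j\ge j_0$ such that, with $b=2^j$, the set
\[
\cJ=\{\X:b\le Rf(\X)<2b\}
\]
has mass at least $j^{-2}$. Thus $|\cJ|\ge R/(2bj^2)$. From $f\le q^{-kn}$ we
get $b\le r$. As $r\le4q^{kn}$ and $q^{kn}$ is large, also $4j^3\le q^{kn}$.
Hence $R/(bj^3)\ge1$ by \eqref{eq:sizes}. Put
\[
t=\Bigl\lceil\frac R{bj^3}\Bigr\rceil\le\frac{2R}{bj^3},\qquad
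s=\Bigl\lceil\frac R{104bj^2}\Bigr\rceil,\qquad
u=\frac r{4j^3}\ge g.
\]
To a multiset $\Y_1,\dots,\Y_t$ of matrices we assign its underlying set $\cI$
and the \emph{container}
\[
\cC=\Bigl\{\Z:\sum_{i=1}^tG(\Y_i,\Z)\le tg-u\Bigr\}.
\]

Keep the costs fixed and draw $\Y_1,\dots,\Y_t$ independently from $f$. A given
$\X\in\cJ$ is missed with probability at least $1-4/j^3\ge1/2$. Conditionally on
this, the variables $G(\Y_i,\X)$ are independent, and by \eqref{eq:G} each has
mean
\[
\frac{g-rf(\X)}{1-f(\X)}\le g-\frac{rf(\X)}2.
\]
Their sum has mean at most $tg-2u$, so \eqref{eq:feige} shows that
$\X\in\cC\setminus\cI$ with unconditional probability at least $1/26$. Therefore
$|\cJ\cap\cC\setminus\cI|\ge|\cJ|/52$ with probability at least $1/52$.

Next we bound the size of $\cC$. We have $tg\le2r^2/(bj^3)$. If
$V(\Z)\le gb/(128j^4)$, then \eqref{eq:G} and \eqref{eq:lowertail} give
$P\{\Z\in\cC\}\le e^{-2j}\le b^{-2}$. By Lemma~\ref{le:tail},
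\[
E[\mu(\cC)]\le C_1j^8\theta_j/b,\qquad\theta_j=2^{-j}+D^{-1/4},
\]
with an absolute constant $C_1$. Moreover $E\sum_ic(\Y_i)\le c_0t$. By Markov's
inequality, some outcome satisfies
\begin{equation}\label{eq:smallC}
\mu(\cC)\le200C_1j^8\theta_j/b
\end{equation}
and $\sum_ic(\Y_i)\le200c_0t$, and admits a set
$\cY\subseteq\cJ\cap\cC\setminus\cI$ of size $s$. Since $f$ is cheap,
$\sum_{\X\in\cY}c(\X)\le c_0R/b\le104c_0j^2s$. Also $jt\le208s$. The inequality
of arithmetic and geometric means now yields
\begin{equation}\label{eq:prodc}
\prod_{\X\in\cI\cup\cY}c(\X)\le e^{200c_0t}(104c_0j^2)^s
=\bigl(O(j^2)\bigr)^s.
\end{equation}

Let $\fam_j$ be the family of all sets $\cI\cup\cY$ in which $\cI$ comes from a
multiset of size $t$ satisfying \eqref{eq:smallC} and $\cY$ is an $s$-element
subset of $\cC\setminus\cI$. This family does not depend on $f$ or on the costs.
A set $\cI$ underlies at most $2^t$ multisets of size $t$. By (W2) and (W3),
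\[
W(\fam_j)\le(2eR/t)^t
\Bigl(\frac{200C_1j^8\theta_j}b\cdot\frac{eR}s\Bigr)^s
=\bigl(O(j^{10}\theta_j)\bigr)^s,
\]
where we used $(2eR/t)^t=e^{O(jt)}=e^{O(s)}$.

By Lemma~\ref{le:weight}, some member of $\fam_j$ satisfies \eqref{eq:prodc}
with probability at most $(C_2j^{14}\theta_j)^s$, where $C_2$ depends only on
$\eps$. Choose $j_0$ with $\sum_{j\ge j_0}C_2j^{14}2^{-j}\le\eps/8$. By
\eqref{eq:logr}, $\sum_{j\le\log_2r}C_2j^{14}D^{-1/4}=o(1)$. As $s\ge1$, the
probabilities for $j_0\le j\le\log_2r$ sum to at most $\eps/4$.
\end{proof}

\section{The Support of a Cheap Vertex}\label{sec:support}

We now prove Theorem~\ref{th:cost}. Suppose that a set $\cK$ of noticeably fewer
than $R$ matrices of the support is known. Modulo the vectors $a_\X$ with
$\X\in\cK$, the rest of the support still satisfies the relation
\eqref{eq:system}, in a space of dimension proportional to $R$. If about $t$
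matrices of significant probability remain, we shall confine a fixed proportion
of them to a container of measure about $e^{-\kappa R/t}$. This saves a factor
exponential in $R$, whatever the value of $t$. Repeating the step for smaller
and smaller $t$ saves more than the costs allow.

With $j_0$ as in Proposition~\ref{pr:large}, put $\gamma=2^{-j_0-2}/(j_0+2)$.
Fix $\alpha=\alpha(\eps)>0$ such that $1/\alpha$ is an integer and
\[
\alpha\le\min\{\gamma,\,2^{-18}\eps^2\}.
\]
For a set $\cK$ let $\Pi_\cK$ be the orthogonal projection of $H$ onto
$\{a_\X:\X\in\cK\}^\perp$. For a further set $\cI$ define the container
\[
\cC(\cK,\cI)=\Bigl\{\Z:\|\Pi_\cK a_\Z\|^2<\frac\eps4\Bigr\}\cup
\Bigl\{\Z:\Bigl|\sum_{\Y\in\cI}\langle\Pi_\cK a_\Y,a_\Z\rangle\Bigr|
\ge\frac\eps{32}\Bigr\}.
\]

One more property of the costs is needed. Let $L=\eta^{-1/4}$ and
$\cP=\{\X:c(\X)\le L\}$. Each matrix lies in $\cP$ with probability at most
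$LR/N$, and $\langle a_\Y,a_\Z\rangle^2$ has mean $1/d$ as a function of $\Z$.
So the left side of
\begin{equation}\label{eq:HS}
\sum_{\Y,\Y'\in\cP}\langle a_\Y,a_{\Y'}\rangle^2\le L^3R
\end{equation}
has expectation at most $LR+(LR)^2/d\le3L^2R$, and \eqref{eq:HS} holds with
probability $1-o(1)$.

Two standard estimates for a sum $S$ of independent real random variables
$\xi_i$ will be used. If $|\xi_i-E\xi_i|\le1$ for all $i$ and $|ES|\ge u$, where
$0<u\le1$, then
\begin{equation}\label{eq:PZ}
P\{|S|\ge u/2\}\ge u^2/72.
\end{equation}
Indeed, with $\sigma^2=ES^2\ge u^2$ we have $ES^4\le32\sigma^4+8\sigma^2$, and
the Paley--Zygmund inequality applies to $S^2$. If all $\xi_i$ have mean zero,
then the Fuk--Nagaev inequality \cite[Cor.~1.8]{Nagaev} gives absolute constants
$C_3,c_3>0$ such that, for $u>0$,
\begin{equation}\label{eq:FN}
P\{|S|\ge u\}\le C_3u^{-4}\sum_iE\xi_i^4
+2\exp\Bigl(-\frac{c_3u^2}{\sum_iE\xi_i^2}\Bigr).
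\end{equation}
Put $\kappa=c_3(\eps/32)^2/3$.

\begin{lemma}\label{le:step}
Fix $\tau>0$, and let $C$ be large in terms of $\eps$ and $\tau$. Assume
\eqref{eq:HS}. Let $f$ be cheap with support $\cS$, and let $\cK\subseteq\cS$
have at most $(1-2\eps/3)R$ elements. Let $p=f/(4w)$ with $w\ge1/(4R)$, and let
$\cJ\subseteq\cS\setminus\cK$ have size $t$, where $\tau R\le t\le R$. Suppose
that
\[
p\le\tfrac12\text{ on }\cS\setminus\cK,\qquad
p\ge\tfrac14\text{ on }\cJ,\qquad
\sum_{\Y\in\cS\setminus\cK}p(\Y)\le t.
\]
Then there is a set $\cI\subseteq\cS\setminus\cK$ such that
\begin{enumerate}
\item[(i)] $|\cI|\le2t/\alpha$ and $\sum_{\Y\in\cI}c(\Y)\le2c_0R/\alpha$;
\item[(ii)] $\mu(\cC(\cK,\cI))\le(6/\alpha)e^{-\kappa R/t}$;
\item[(iii)] $|\cJ\cap\cC(\cK,\cI)\setminus\cI|\ge2\alpha t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each $\Y\in\cS\setminus\cK$ into $\cI$ independently with probability
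$p(\Y)$. Sums over $\Y$ below run over $\cS\setminus\cK$. Write $\Pi=\Pi_\cK$,
$\cC=\cC(\cK,\cI)$ and $\omega(\Y,\Z)=\langle\Pi a_\Y,a_\Z\rangle$. Then
$|\omega|\le1$, and applying $\Pi$ to \eqref{eq:system} gives
\begin{equation}\label{eq:balance}
\sum_\Y p(\Y)\omega(\Y,\Z)=0\qquad\text{for all }\Z.
\end{equation}

Let $\X\in\cJ$. If $\omega(\X,\X)<\eps/4$, then $\X\in\cC$ in any case.
Otherwise, by \eqref{eq:balance}, the sum
$\sum_{\Y\in\cI\setminus\{\X\}}\omega(\Y,\X)$ has mean
$-p(\X)\omega(\X,\X)\le-\eps/16$. This sum is independent of the event
$\X\notin\cI$. In both cases, using \eqref{eq:PZ} in the second,
\[
P\{\X\in\cC\setminus\cI\}\ge\frac12\cdot\frac{(\eps/16)^2}{72}\ge4\alpha.
\]
Hence (iii) holds with probability at least $2\alpha$.

We turn to the measure of $\cC$. Since $\tr\Pi\ge d-|\cK|\ge\eps d/2$ and
$\|\Pi\|_{\mathrm{HS}}^2\le d$, Lemma~\ref{le:quadratic} and Chebyshev's
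inequality show that the first set in the definition of $\cC$ has measure at
most $16\eta/\eps^2=o(1)$. By \eqref{eq:balance} and \eqref{eq:FN}, a given $\Z$
belongs to the second set with probability at most
\begin{equation}\label{eq:second}
O\Bigl(\sum_\Y p(\Y)\omega(\Y,\Z)^4\Bigr)+2e^{-3\kappa/V(\Z)},
\quad\text{where now }V(\Z)=\sum_\Y p(\Y)\omega(\Y,\Z)^2.
\end{equation}
Lemma~\ref{le:quadratic}, applied to the operator
$(\Pi a_\Y)\otimes(\Pi a_\Y)$, gives
$E_\mu\,\omega(\Y,\cdot)^4\le d^{-2}+\eta/d$. So the first term of
\eqref{eq:second} has mean $o(1)$ over $\Z$.

Split $V=V'+V''$, where $V'$ collects the terms with $\Y\in\cP$. We have
$p\le Rf$, and $f$ gives mass at most $c_0/L$ to the complement of $\cP$. Thus
\[
E_\mu V''\le\frac{c_0R}{Ld}=o(1).
\]
Further, $V'(\Z)=\langle\Pi A\Pi a_\Z,a_\Z\rangle$ with
$A=\sum_{\Y\in\cP\cap\cS\setminus\cK}p(\Y)\,a_\Y\otimes a_\Y$, and
\eqref{eq:HS} gives
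$\|\Pi A\Pi\|_{\mathrm{HS}}^2\le\|A\|_{\mathrm{HS}}^2\le L^3R$. By
Lemma~\ref{le:quadratic},
\[
E_\mu V'\le t/d\le2t/R,\qquad\Var_\mu V'\le2\eta L^3=o(1).
\]
Since $t/R\ge\tau$, it follows that $V\le3t/R$ outside a set of measure $o(1)$.
Altogether,
\[
E[\mu(\cC)]\le2e^{-\kappa R/t}+o(1)\le3e^{-\kappa R/t}.
\]

Finally, $E|\cI|\le t$ and $E\sum_{\Y\in\cI}c(\Y)\le c_0R$. By Markov's
inequality each of the three inequalities in (i) and (ii) fails with probability
at most $\alpha/2$. As $3\alpha/2<2\alpha$, some outcome satisfies all the
requirements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
Let $i_0$ be a large integer, to be chosen in terms of $\eps$. Implied constants
in this proof do not depend on $i_0$. Put
\[
\mathcal L=\{2^i:i_0<i\le2i_0\},\qquad\beta=\alpha^{2\max\mathcal L}.
\]
For $\ell\in\mathcal L$ and $0\le l\le\ell$ define the integers
$t_l=\alpha^{l-\ell}\lfloor\alpha^{\ell+2}R\rfloor$. For large $R$ they satisfy
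$t_{l+1}=\alpha t_l$ and $\alpha^{l+2}R/2\le t_l\le\alpha^{l+2}R$.

\emph{Step 1: families of small weight.}
Let $\fam_\ell$ consist of all sets $\cK_\ell$ that can be built as follows. The
set $\cK_0$ is arbitrary. For $0\le l<\ell$, the set $\cK_{l+1}$ is a disjoint
union $\cK_l\cup\cI_l\cup\cY_l\cup\cZ_l$ in which
\begin{gather*}
|\cI_l|,|\cZ_l|\le2t_l/\alpha,\qquad|\cY_l|=\alpha t_l,\\
\cY_l\subseteq\cC(\cK_l,\cI_l),\qquad
\mu(\cC(\cK_l,\cI_l))\le(6/\alpha)e^{-\kappa R/t_l}.
\end{gather*}
This family does not depend on the costs. The sets $\cI_l,\cY_l,\cZ_l$ have size
at most $s_l=2\alpha^{l+1}R$. Choosing the parts in order and using (W1)--(W3),
we obtain
\begin{equation}\label{eq:Wl}
W(\fam_\ell)\le e^R\prod_{l<\ell}
\Bigl[(eR/s_l)^{3s_l}(6/\alpha)^{\alpha t_l}e^{-\kappa\alpha R}\Bigr]
\le\exp\bigl((O(1)-\kappa\alpha\ell)R\bigr),
\end{equation}
because $s_l$ and $t_l$ decrease geometrically.

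\emph{Step 2: choosing the scales.}
Assume that \eqref{eq:HS} and the conclusions of Lemma~\ref{le:cheap} and
Proposition~\ref{pr:large} hold. This has probability at least $1-\eps/2-o(1)$.
Let $f$ be the vertex of minimum cost and $\cS$ its support, so that
$|\cS|\le R$. Suppose that fewer than $(1-\eps)R$ matrices satisfy
$f(\X)\ge\beta/R$. We shall find a member of some $\fam_\ell$ whose costs have a
small product.

The matrices with $f(\X)<1/(4R)$ carry mass at most $1/4$. By
Proposition~\ref{pr:large}, those with $1/4\le Rf(\X)<2^{j_0}$ carry mass at
least $1/4$, so there are at least $2^{-j_0-2}R$ of them. Splitting this range
into $j_0+2$ dyadic intervals, we find $w\ge1/(4R)$ such that at least
$\gamma R$ matrices satisfy
\begin{equation}\label{eq:class}
w\le f(\X)<2w.
\end{equation}

For $\X\in\cS$ put $\delta(\X)=\max\{0,\log_\alpha(Rf(\X))\}$. For each $\X$,
the sum of $\delta(\X)/\ell$ over the $\ell\in\mathcal L$ with
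$\delta(\X)\le2\ell$ is at most $4$. Hence we can fix $\ell\in\mathcal L$ such
that the set $\cS'=\{\X\in\cS:\delta(\X)\le2\ell\}$ satisfies
\begin{equation}\label{eq:delta}
\sum_{\X\in\cS'}\delta(\X)\le4\ell R/i_0.
\end{equation}
On $\cS'$ we have $Rf\ge\alpha^{2\ell}\ge\beta$, so $|\cS'|<(1-\eps)R$. On
$\cS\setminus\cS'$ the function $p=f/(4w)$ is less than $\alpha^{2\ell}$.
Therefore
\begin{equation}\label{eq:light}
\sum_{\Y\in\cS\setminus\cS'}p(\Y)\le\alpha^{2\ell}R\le t_l/2
\qquad(0\le l<\ell).
\end{equation}

\emph{Step 3: revealing the support.}
Let $\cJ_0$ consist of $t_0\le\gamma R$ matrices satisfying \eqref{eq:class}.
Then $\cJ_0\subseteq\cS'$, and we put $\cK_0=\cS'\setminus\cJ_0$. Suppose that
for some $l<\ell$ we have constructed disjoint sets $\cJ_l\subseteq\cJ_0$ and
$\cK_l$ with $|\cJ_l|=t_l$ and
\[
\cK_l=(\cS'\setminus\cJ_l)\cup\cI_0\cup\dots\cup\cI_{l-1},
\]
where $\cI_i\subseteq\cS$ and $|\cI_i|\le2t_i/\alpha$. Then
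$|\cK_l|\le(1-\eps+4\alpha)R\le(1-2\eps/3)R$. Every element of
$\cS\setminus\cK_l$ lies in $\cJ_l$ or outside $\cS'$. By \eqref{eq:class} and
\eqref{eq:light}, Lemma~\ref{le:step} applies to $\cK_l$ and $\cJ_l$ with
$\tau=\beta$. Let $\cI_l$ be the set it provides. By (iii) we can choose two
disjoint subsets $\cY_l$ and $\cJ_{l+1}$ of
$\cJ_l\cap\cC(\cK_l,\cI_l)\setminus\cI_l$, each of size $\alpha t_l=t_{l+1}$.
Put
\[
\cZ_l=\cJ_l\setminus(\cI_l\cup\cY_l\cup\cJ_{l+1}),\qquad
\cK_{l+1}=\cK_l\cup\cI_l\cup\cY_l\cup\cZ_l.
\]
This continues the construction, and after $\ell$ stages we have
$\cK_\ell\in\fam_\ell$.

\emph{Step 4: the product of the costs.}
On $\cS'$ we use
\[
\ln c(\X)\le Rf(\X)c(\X)+\delta(\X)\ln(1/\alpha).
\]
By \eqref{eq:delta} and the cheapness of $f$, these terms sum to at most
$c_0R+4\ell R\ln(1/\alpha)/i_0$. On $\cI_0\cup\dots\cup\cI_{\ell-1}$, which has
at most $R$ elements, we use $\ln c\le\ln\ell+c/\ell$. By
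Lemma~\ref{le:step}(i), these terms sum to at most $R\ln\ell+2c_0R/\alpha$. All
costs are at least $1$, so
\begin{equation}\label{eq:costK}
\sum_{\X\in\cK_\ell}\ln c(\X)\le
\Bigl(c_0+\frac{2c_0}\alpha+\ln\ell+\frac{4\ln(1/\alpha)}{i_0}\,\ell\Bigr)R.
\end{equation}

By Lemma~\ref{le:weight} and \eqref{eq:Wl}, the probability that some member of
$\fam_\ell$ satisfies \eqref{eq:costK} is at most
\[
\exp\Bigl(\Bigl(O(1)+2\ln\ell+\frac{8\ln(1/\alpha)}{i_0}\,\ell
-\kappa\alpha\ell\Bigr)R\Bigr).
\]
Since $\ell>2^{i_0}$, we can choose $i_0=i_0(\eps)$ so that this is at most
$e^{-R}$ for every $\ell\in\mathcal L$. This fixes $\beta$, and $C$ is chosen
afterwards. The conclusion of the theorem thus fails with probability at most
$\eps/2+o(1)+i_0e^{-R}\le\eps$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When $q^{m-k}$ exceeds a large power of $2k$, we have determined the logarithm
of the number of vertices of $\G_k(m,n,\F)$, and the support size of almost all
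of them, to first order. In this range the MRD codes form a negligible part of
the vertex set. Specifying a vertex takes about $(m-k)(n-k)R$ symbols of $\F$,
so the vertices have no parametrization substantially shorter than a list of
their supports.

Our proof needs the number $\eta$ of Lemma~\ref{le:quadratic} to be small. For
fixed $q$, $k$ and $m$ and $n\to\infty$, it gives the exponent only up to an
error that shrinks as $q^{m-k}$ grows, and it says nothing about small cases
such as binary $2\times n$ matrices.

\begin{problem}
Estimate $v_k(m,n,q)$ when \eqref{eq:hyp} fails, in particular for $q=2$, $m=n$
and $k=n-1$, where $R$ is a fixed proportion of all matrices.
\end{problem}

Theorem~\ref{th:main} also leaves room for a small amount of degeneracy.

\begin{problem}
As $(m-k)\log q/\log(2k)\to\infty$, do almost all vertices of $\G_k(m,n,\F)$
have support size exactly $R$? Is $v_k(m,n,q)=e^{O(R)}D^R$?
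\end{problem}

\end{document}
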